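# A CLASSIFICATION OF SYMMETRIC CONES BY EXPRESSIVE POWER

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any two symmetric cones $\mathcal K$ and $\mathcal L$ we determine whether the constraint $x\in\mathcal K$ can be rewritten with auxiliary variables and finitely many constraints in $\mathcal L$. For irreducible cones the answer depends on the rank $r$ and on $d(r-2)$, where $d$ is the Peirce constant. A representation exists exactly when neither number is larger for $\mathcal K$ than for $\mathcal L$, except that the octonionic cone has none over the quaternionic cones of orders 4 and 5. If $\mathcal K$ and $\mathcal L$ are fixed and no representation exists, then accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(1)}$ constraints, apart from the known logarithmic approximation of second-order cones by polyhedra. We also characterize the homogeneous cones that have exact representations over a real, complex or quaternionic semidefinite cone of given order $k\ge2$.

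**Key words.** symmetric optimization, Euclidean Jordan algebra, extended formulation, semidefinite extension degree, homogeneous cone

**AMS subject classifications.** 17C99, 52A27, 90C22, 90C25

## 1. Introduction.

Euclidean Jordan algebras allow a single analysis of IPMs (Interior-Point Methods) to cover linear, second-order cone and semidefinite optimization, including the complex, quaternionic and octonionic variants. Gu, Zangiabadi and Roos [11] obtained in this way an infeasible IPM with iteration bound $O(r\log(r/\varepsilon))$. The cone enters this bound only through its rank $r$. It is natural to ask which of the unified problem classes are really different, and whether the rank tells them apart.

Part of the answer is known. Fawzi [8] showed that the real semidefinite cone of order 3 has no second-order cone representation. Averkov [1] showed that real blocks of order $k$ cannot represent the real cone of order $k+1$. Saunderson [16] extended the argument to general cones; for symmetric cones his theorem says that the rank of an irreducible cone cannot be lowered. These results do not decide, for example, whether a complex $3\times3$ constraint can be written with real $3\times3$ constraints. Lee, Wei and de Wolf [14] separated real from complex factorizations by their total size, which gives no lower bound on the individual blocks. As for approximations, Ben-Tal and Nemirovski [2] replaced a second-order cone by $O(\log(1/\varepsilon))$ linear inequalities. The lower bounds in [9, 18] concern fixed accuracy and growing order.

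We settle the question for all pairs of symmetric cones. Besides the rank, one more invariant is needed, namely $d(r-2)$, and there are two exceptional pairs (Theorem 3.2). In particular, the smallest real blocks that represent the complex and quaternionic cones of order $r\ge2$ have orders $2r-2$ and $4r-6$. For the octonionic cone the order is 10. The same method gives a criterion for all homogeneous cones (Theorem 3.4).

Our main result, Theorem 4.5, shows that the classification of symmetric cones survives approximation. For two fixed cones, the number of constraints needed for accuracy $\varepsilon\to0$ is bounded, logarithmic, or lies between two positive powers of $1/\varepsilon$. The logarithmic case is precisely that of [2]. Throughout, it is the cone that is reformulated, independently of the data of a particular problem.

Section 2 collects the tools. Exact representations are treated in Section 3 and approximate ones in Section 4. We close with some remarks in Section 5.

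## 2. Representations over symmetric cones.

This section fixes the notation and translates representations into identities between functions. The facts on Jordan algebras that we use can be found in Faraut and Korányi [7].

### 2.1. Symmetric cones.

Let $\mathcal J$ be a Euclidean Jordan algebra with identity $e$, cone of squares $\mathcal K$, quadratic representation $P$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and norm $\|\cdot\|_F$.

For an idempotent $c$, the map $P(c)$ is the orthogonal projection onto a subalgebra of rank $\operatorname{tr}(c)$, which is simple if $\mathcal J$ is simple and $c\ne0$. It maps $\mathcal K$ onto the cone of squares of this subalgebra, and these cones are the faces of $\mathcal K$. Multiplication by $c$ has its eigenvalues in $\{0,\frac12,1\}$, and $P(e-c)$ projects onto its kernel.

Every symmetric cone is a product of irreducible ones. With their rank $r$ and Peirce constant $d$, these are:

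- the half-line, with $r=1$ and, by convention, $d=0$;
- the second-order cone of dimension $d+2\ge3$, with $r=2$;
- the cone $\mathcal H^r_+(\mathbb F)$ of positive semidefinite Hermitian matrices of order $r\ge3$ over $\mathbb F=\mathbb R,\mathbb C,\mathbb H,\mathbb O$, with $d=1,2,4,8$, where $r=3$ if $\mathbb F=\mathbb O$.

For an irreducible cone we write $r(\mathcal K)$ for the rank and put
$$D(\mathcal K):=d(r-2).$$

**Definition 2.1 (Domination).** Let $\mathcal K$ and $\mathcal L$ be irreducible. The pair is *exceptional* if $\mathcal K=\mathcal H^3_+(\mathbb O)$ and $\mathcal L=\mathcal H^k_+(\mathbb H)$ with $k\in\{4,5\}$. We say that $\mathcal L$ *dominates* $\mathcal K$ if the pair is not exceptional and
$$r(\mathcal K)\le r(\mathcal L),\qquad D(\mathcal K)\le D(\mathcal L).$$

### 2.2. Representations and factorizations.

From now on $\mathcal L$ denotes a symmetric cone.

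**Definition 2.2 (Representation).** A set $\mathcal C$ has a *representation of size $N$ over* $\mathcal L$ if, for some affine map $\ell$,
$$\mathcal C=\{x:\ \ell(x,y)\in\mathcal L^N\text{ for some }y\}.$$
The *semidefinite extension degree* of $\mathcal C$ [1] is the least $k$ such that $\mathcal C$ is representable over $\mathcal H^k_+(\mathbb R)$.

Representability is transitive, and every linear section of $\mathcal L$ is representable over $\mathcal L$.

**Definition 2.3 (Approximation).** A set $\mathcal C$ is an *$\varepsilon$-approximation* of a symmetric cone $\mathcal K$ if
$$\mathcal K\subseteq\mathcal C\subseteq\{x:\ x+\varepsilon\operatorname{tr}(x)e\in\mathcal K\}.$$
The least size of a representation over $\mathcal L$ of such a set is denoted by $N(\mathcal K,\mathcal L;\varepsilon)$.

The next three lemmas are versions of known results, proved here in the form that we need.

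**Lemma 2.4** (cf. [10]). *Let $\mathcal C\ni0$ have a representation of size $N$ over $\mathcal L$. Let $\mathcal X\subseteq\mathcal C$ and $\mathcal Y$ be semialgebraic sets, with $\langle x,Y\rangle\ge0$ for all $x\in\mathcal C$, $Y\in\mathcal Y$. Then there are semialgebraic maps $A_i:\mathcal X\to\mathcal L$ and $B_i:\mathcal Y\to\mathcal L$ such that*
$$\langle X,Y\rangle=\sum_{i=1}^N\langle A_i(X),B_i(Y)\rangle,\qquad X\in\mathcal X,\ Y\in\mathcal Y.\tag{2.1}$$

*Proof.* Let $\mathcal F$ be the smallest face of $\mathcal L^N$ containing all values of $\ell$ that lie in $\mathcal L^N$. Restrict $(x,y)$ to the affine subspace where $\ell(x,y)\in\operatorname{span}\mathcal F$. The problem $\min\{\langle x,Y\rangle:\ell(x,y)\in\mathcal F\}$ is then strictly feasible and has value 0. Since $\mathcal F$ is self-dual in its span, conic duality gives $B(Y)\in\mathcal F$ with $\langle x,Y\rangle=\langle\ell(x,y),B(Y)\rangle$ on this subspace. Take $A(X)=\ell(X,y)$ for a feasible $y$. Both choices can be made semialgebraically [3]. □

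**Lemma 2.5** (cf. [4]). *Let $A,B$ be maps into $\mathcal L$ with $\langle A(X),B(Y)\rangle\le\mu$ for all $X,Y$. After composing them with suitable linear maps, they still take values in $\mathcal L$, have the same inner products, and satisfy $\operatorname{tr}A\le r(\mathcal L)$ and $\operatorname{tr}B\le\mu$.*

*Proof.* If the values of one map lie in a proper face, project the values of the other onto this face and pass to its subalgebra. After finitely many such steps both maps vanish, or the convex hulls of both ranges contain interior points. In the latter case $A$ is bounded. Let $w$ maximize the determinant on the closed convex hull of its range. Replace $A$ by $P(w)^{-1/2}A$ and $B$ by $P(w)^{1/2}B$. The maximizer becomes the identity $c$ of the subalgebra. Its optimality gives $\operatorname{tr}A\le\operatorname{tr}c$, and $\operatorname{tr}B=\langle c,B\rangle\le\mu$. □

**Lemma 2.6** (cf. [10]). *Let $\mathcal K$ be a closed, pointed, full-dimensional convex cone. Suppose that $\mathcal X$ and $\mathcal Y$ generate $\mathcal K$ and $\mathcal K^*$ as closed convex cones, and that (2.1) holds for some maps into $\mathcal L$. Then $\mathcal K$ has a representation of size $N$ over $\mathcal L$.*

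*Proof.* We may assume that $\mathcal X$ and $\mathcal Y$ consist of unit vectors and, by Lemma 2.5, that the $A_i$ are bounded. Let $\mathcal C$ be the set of $x$ for which some $Z\in\mathcal L^N$ satisfies
$$\langle x,Y\rangle=\sum_i\langle Z_i,B_i(Y)\rangle\quad\text{for all }Y\in\mathcal Y.$$
This convex cone lies in $\mathcal K$. By boundedness it contains the closure of $\mathcal X$, whose conic hull is closed because $\mathcal K$ is pointed. Hence $\mathcal C=\mathcal K$. The displayed equations define a linear subspace that projects onto the whole $x$-space, so its elements can be written as $(x,\ell(x,y))$ with $\ell$ linear. □

For $\mathbb G\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $A,B\in\mathcal H^k_+(\mathbb G)$ we will also use
$$\langle A,B\rangle=\sum_{j,l=1}^k|a_j^*b_l|^2,\tag{2.2}$$
where $a_j$ and $b_l$ are the columns of $A^{1/2}$ and $B^{1/2}$. These columns depend semialgebraically on $A$ and $B$.

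### 2.3. Coordinates on the extreme rays.

Let $\mathcal K=\mathcal H^r_+(\mathbb F)$ with $m:=r-2\ge1$. For $u=(x,p)$ and $v=(y,q)$ in $\mathbb F^m\times\mathbb F$ we define
$$\beta(x,y):=\sum_{j=1}^m x_jy_j,\qquad z(u,v):=p+q+\beta(x,y).\tag{2.3}$$
With the row $\hat u=(1,p,x)$ and the column $\hat v=(q;1;y)$, put $X(u):=\hat u^*\hat u$ and $Y(v):=\hat v\hat v^*$. Up to positive factors, these are the primitive idempotents whose first, respectively second, diagonal entry is nonzero. Each family therefore generates $\mathcal K$ as a closed convex cone.

**Lemma 2.7.** *One has $\langle X(u),Y(v)\rangle=|z(u,v)|^2$.*

*Proof.* Write $u_i,v_i$ for the entries of $\hat u,\hat v$. The two sides are the sums over $i,j$ of
$$\operatorname{Re}\big((\bar u_iu_j)(v_j\bar v_i)\big)\quad\text{and}\quad\operatorname{Re}\big((u_jv_j)(\bar v_i\bar u_i)\big).$$
These terms agree if $\mathbb F$ is associative or $i=j$. If $\mathbb F=\mathbb O$ and $i\ne j$, one of the four factors equals 1, because $r=3$. The real part of a product of three octonions is independent of the bracketing and invariant under cyclic shifts, so the terms agree again. □

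The *rank* of a real-bilinear form with values in $\mathbb G\in\{\mathbb R,\mathbb C,\mathbb H\}$ is the rank of its matrix over $\mathbb G$. It is the dimension of the left span of the rows, and of the right span of the columns. It is also the least number of terms in an expression $\sum_l a_l(x)b_l(y)$ with real-linear $\mathbb G$-valued $a_l,b_l$.

**Lemma 2.8.** *Let $\beta$ be as in (2.3) and let $\Lambda:\mathbb F\to\mathbb G$ be real-linear and nonzero.*

(i) *If $\mathbb G=\mathbb R$, then $\Lambda\beta$ has rank $dm$.*

(ii) *If $\mathbb G=\mathbb C$ and $\Lambda=\langle\lambda_0,\cdot\rangle+\mathrm i\langle\lambda_1,\cdot\rangle$ with $\lambda_0,\lambda_1$ orthonormal, then $\Lambda\beta$ has rank $dm/2$.*

(iii) *If $\mathbb F=\mathbb O$ and $\mathbb G=\mathbb H$, then $\Lambda\beta$ has rank at least 4.*

*Proof.* It suffices to take $m=1$. Let $C(\lambda)$ be the real matrix of the form $\langle\lambda,xy\rangle=\langle\lambda\bar y,x\rangle$. Then
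$$C(\lambda)^TC(\lambda)=|\lambda|^2I,\tag{2.4}$$
which gives (i). For orthonormal $\lambda_0,\lambda_1,\dots$, polarization shows that the matrices $J_j=C(\lambda_0)^TC(\lambda_j)$, $j\ge1$, anticommute and have square $-I$. The matrix in (ii) is $C(\lambda_0)(I+\mathrm iJ_1)$, which has rank $d/2$.

For (iii), the singular value decomposition gives $\Lambda=\sum_{j=0}^3s_j\langle\lambda_j,\cdot\rangle q_j$ with orthonormal $\lambda_j$, unit quaternions $q_j$ and $s_0>0$. Multiplying the matrix of $\Lambda\beta$ from the left by $C(\lambda_0)^T\bar q_0$, we obtain $s_0I+S$, where $S=\sum_{j=1}^3s_jJ_j\bar q_0q_j$. Choose a fifth orthonormal vector $\lambda_4$. The real matrix $J_4$ anticommutes with $S$, so it maps $\ker(s_0I+S)$ injectively into $\ker(s_0I-S)$. These two subspaces of $\mathbb H^8$ meet only in 0. Hence the first has dimension at most 4. □

## 3. Exact representations.

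In this section we reduce representability to linear algebra. We then apply the reduction to symmetric and to homogeneous cones.

### 3.1. A rank criterion.

Generic smoothness was used to study semidefinite representations by Scheiderer [17]. The bordered matrix in the next proof is modelled on the rotational curvature of Phong and Stein [15].

**Lemma 3.1.** *Let $\beta$ be any bilinear map from two finite-dimensional real spaces to a Euclidean space $E$. For $u=(x,p)$ and $v=(y,q)$ with $p,q\in E$, put $z=p+q+\beta(x,y)$. Let $\mathbb G\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $k\ge2$. The following are equivalent.*

(i) *The function $|z|^2$ is a finite sum $\sum_i\langle A_i(u),B_i(v)\rangle$ with semialgebraic maps $A_i,B_i$ into $\mathcal H^k_+(\mathbb G)$.*

(ii) *There are finitely many real-linear maps $\Lambda_i:E\to\mathbb G$ such that $\sum_i|\Lambda_it|^2=|t|^2$ for all $t\in E$, and each $\Lambda_i\beta$ has rank at most $k-2$.*

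*Proof.* Assume (ii). Then
$$\Lambda_iz=(\Lambda_ip)\cdot1+1\cdot(\Lambda_iq)+\Lambda_i\beta(x,y)=a_i(u)^*b_i(v)$$
for affine maps $a_i,b_i$ into $\mathbb G^k$. Taking $A_i=a_ia_i^*$ and $B_i=b_ib_i^*$ gives (i).

Assume (i). By (2.2), $|z|^2=\sum_i|f_i|^2$, where $f_i=a_i(u)^*b_i(v)$ with semialgebraic maps into $\mathbb G^k$. These maps are smooth on dense open sets [3]. The projections of the manifold $\{z=0\}$ to $u$ and to $v$ are open, so it has a point $(x_0,p_0,y_0,q_0)$ near which all the maps are smooth. We may assume that this point is the origin, because $z$ keeps its form in the coordinates
$$x-x_0,\quad p-p_0+\beta(x-x_0,y_0),\quad y-y_0,\quad q-q_0+\beta(x_0,y-y_0).$$

Each $f_i$ vanishes where $z=0$. Locally we can therefore write $f_i=\Lambda_i(u,v)z$, with linear maps $\Lambda_i(u,v):E\to\mathbb G$ depending smoothly on $(u,v)$. Put $\Lambda_i=\Lambda_i(0,0)$. Comparing second-order terms gives $\sum_i|\Lambda_it|^2=|t|^2$.

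If $\Lambda_i=0$ there is nothing more to prove. Otherwise choose $t$ with $\Lambda_it\ne0$. Form the matrix of derivatives of $f_i$ at the origin with rows indexed by $1,\partial_x,\partial_p$ and columns by $1,\partial_y,\partial_q$, where $\partial_p$ and $\partial_q$ are taken in the direction $t$. It equals
$$\begin{pmatrix}0&0&\Lambda_it\\0&\Lambda_i\beta&*\\\Lambda_it&*&*\end{pmatrix},$$
so its rank is $2+\operatorname{rank}(\Lambda_i\beta)$. Each entry is a derivative of $a_i^*$ times a derivative of $b_i$, so the matrix factors through $\mathbb G^k$. This proves (ii). □

### 3.2. Irreducible symmetric cones.

We now combine the criterion with Lemma 2.8.

**Theorem 3.2.** *Let $\mathcal K$ and $\mathcal L$ be irreducible symmetric cones. Then $\mathcal K$ is representable over $\mathcal L$ if and only if $\mathcal L$ dominates $\mathcal K$.*

*Proof.* Suppose that $\mathcal L$ dominates $\mathcal K$. The half-line is a section of every $\mathcal L$. Second-order cones are representable over $\mathcal H^2_+(\mathbb R)$ [2], which is a section of every irreducible cone of rank at least 2.

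So let $\mathcal K=\mathcal H^r_+(\mathbb F)$ and $\mathcal L=\mathcal H^k_+(\mathbb G)$ with $3\le r\le k$. If $\mathbb F\subseteq\mathbb G$, then $\mathcal K$ is a section of $\mathcal L$. Otherwise, by Lemmas 2.6 and 2.7, it suffices to verify condition (ii) of Lemma 3.1.

- If $\mathbb G=\mathbb R$, take the $d$ coordinate functions of $\mathbb F$. The ranks are $D(\mathcal K)\le k-2$.
- If $\mathbb G=\mathbb C$, combine the coordinates in pairs as in Lemma 2.8(ii). The ranks are $D(\mathcal K)/2\le k-2$.
- If $\mathbb G=\mathbb H$, then $\mathbb F=\mathbb O$ and $k\ge6$. The same complex-valued maps have rank $4\le k-2$.

Conversely, let $\mathcal K$ be representable over $\mathcal L$. The cone $\mathcal K$ has $\mathcal H^{r(\mathcal K)}_+(\mathbb R)$ as a section. By [16, Theorem 1.4 and Section 2.2.5], $\mathcal H^{k+1}_+(\mathbb R)$ is not representable over a symmetric cone of rank $k$. Hence $r(\mathcal K)\le r(\mathcal L)$, which settles the case $r(\mathcal K)\le2$.

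Let $r(\mathcal K)\ge3$. By the first part, $\mathcal L$ is representable over the real cone of order $D(\mathcal L)+2$, and hence so is $\mathcal K$. Lemmas 2.4, 2.7, 3.1 and 2.8(i) give $D(\mathcal K)\le D(\mathcal L)$. If $\mathcal K=\mathcal H^3_+(\mathbb O)$ and $\mathcal L=\mathcal H^k_+(\mathbb H)$, the same lemmas with 2.8(iii) give $k-2\ge4$. □

**Corollary 3.3.** *An irreducible symmetric cone of rank $r\ge2$ has semidefinite extension degree $d(r-2)+2$.*

For example, a complex $3\times3$ constraint can be written with two real $4\times4$ constraints, but with no finite number of real $3\times3$ constraints.

### 3.3. Homogeneous cones.

We use the matrix realization of Ishi [13]. For every homogeneous cone of rank $r$ there are subspaces $V_{li}\subseteq\mathbb R^{n_l\times n_i}$, $1\le i<l\le r$, satisfying
$$V_{lj}V_{ji}\subseteq V_{li},\quad V_{li}V_{ji}^T\subseteq V_{lj}\quad(i<j<l),\qquad MM^T\in\mathbb RI\quad(M\in V_{li}).\tag{3.1}$$
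The cone is isomorphic to the set $\mathcal K$ of positive semidefinite block matrices with diagonal blocks in $\mathbb RI$ and $(l,i)$ block in $V_{li}$. Conversely, any system (3.1) defines a homogeneous cone of rank $r$. The lower triangular matrices $T$ with $T_{ii}=t_iI$, $t_i>0$, and $T_{li}\in V_{li}$ form a group $\mathcal T$, and $\operatorname{int}\mathcal K=\{TT^T:T\in\mathcal T\}$.

We give $V_{li}$ the Frobenius norm and define
$$\beta_{li}(x,y):=\sum_{i<j<l}y_jx_j\in V_{li},\qquad x_j\in V_{ji},\ y_j\in V_{lj}.$$

**Theorem 3.4.** *Let $\mathbb G\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $k\ge2$. The homogeneous cone $\mathcal K$ is representable over $\mathcal H^k_+(\mathbb G)$ if and only if every $\beta_{li}$ satisfies condition (ii) of Lemma 3.1.*

*Proof.* The gradient of $\log\det$ maps $\operatorname{int}\mathcal K$ onto $\operatorname{int}\mathcal K^*$. Hence $\operatorname{int}\mathcal K^*$ consists of the functionals $X\mapsto\operatorname{tr}(SXS^T)$ with $S\in\mathcal T$. Writing $S_{ii}=s_iI$, the value of this functional at $TT^T$ is
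$$\|ST\|_F^2=\sum_in_is_i^2t_i^2+\sum_{i<l}s_l^2t_i^2\Big\|\frac{T_{li}}{t_i}+\frac{S_{li}}{s_l}+\sum_{i<j<l}\frac{S_{lj}}{s_l}\frac{T_{ji}}{t_i}\Big\|_F^2.$$
If every $\beta_{li}$ satisfies (ii), each term factorizes over $\mathcal H^k_+(\mathbb G)$, and Lemma 2.6 applies.

Conversely, fix $i<l$. Take $T$ supported on block column $i$ with $t_i=1$, and $S$ supported on block row $l$ with $s_l=1$. These matrices lie in the closure of $\mathcal T$, and $\|ST\|_F^2$ is the function $|z|^2$ belonging to $\beta_{li}$. Lemmas 2.4 and 3.1 complete the proof. □

**Corollary 3.5.** *For every $m\ge1$ there is a homogeneous cone with optimal barrier parameter 3 and semidefinite extension degree $m+2$. Hence no single symmetric cone represents all homogeneous cones with barrier parameter 3.*

*Proof.* By the Hurwitz–Radon theorem there is, for some $n$, an $m$-dimensional space $V_{21}$ of real $n\times n$ matrices $M$ with $MM^T\in\mathbb RI$. Put $V_{31}=V_{32}=\mathbb R^{1\times n}$. Then (3.1) holds. The optimal barrier parameter of a homogeneous cone is its rank [12], here 3. We have $\beta_{21}=\beta_{32}=0$. For $\lambda\ne0$, the form $(M,y)\mapsto yM\lambda$ has rank $m$, because $M\mapsto M\lambda$ is injective. Theorem 3.4 gives the degree $m+2$, and the last claim follows from Corollary 3.3. □

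## 4. Approximate representations.

The proof of Lemma 3.1 gives no quantitative information, since the factors may be smooth only on tiny sets. In this section we replace derivatives by averages and show that a cone which does not dominate $\mathcal K$ can supply only a small part of $|z|^2$.

### 4.1. Blocks.

Until Subsection 4.6 we fix $\mathcal K=\mathcal H^r_+(\mathbb F)$ with $r\ge3$, write $D=dm$, and use (2.3). Let $Q$ be the cube of volume 1 centered at $0\in\mathbb F$, and for a fixed $R>0$ let
$$\Omega:=\{(x,p):\ x\in Q^m,\ |p|\le R\}.$$
Functions on $\Omega$ are extended by zero. For $t\in\mathbb F$ we equip $\{(u,v)\in\Omega^2:z(u,v)=t\}$ with the measure
$$d\sigma_t=dx\,dy\,dp=dx\,dy\,dq.$$
Constants in $O(\cdot)$ and $\lesssim$ depend only on the cones and on $R$. The same holds for the positive exponents $c$, which may decrease from line to line. We write $\operatorname{avg}$ for a mean with respect to Lebesgue measure.

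An *$\varepsilon$-block over* $\mathcal L$ is a function $\Phi(u,v)=\langle A(u),B(v)\rangle$, where $A,B:\Omega\to\mathcal L$ are semialgebraic and
$$\operatorname{tr}A\le1,\qquad\operatorname{tr}B\le1,\qquad\Phi\le|z|^2+\varepsilon.$$

**Proposition 4.1.** *Let $\mathcal L$ be irreducible and not dominate $\mathcal K$. There are $c>0$ and $\nu\ge4$ such that, for all small $\delta>0$ and all $\varepsilon\le\delta^\nu$, every $\varepsilon$-block over $\mathcal L$ satisfies*
$$\operatorname*{avg}_{|t|\le\delta}\int\Phi\,d\sigma_t\lesssim\delta^{2+c}.\tag{4.1}$$

Since $\Phi\le2\delta^2$ for $|z|\le\delta$, sets of measure $O(\delta^c)$ can be ignored in proving (4.1). Domination can fail in three ways, which are treated in Subsections 4.3, 4.4 and 4.5.

### 4.2. A smoothing estimate.

The next lemma is a form of the classical smoothing property of the Radon transform (cf. [15]). Comparing incidence counts by such estimates is the idea of Roth's high-low method, as developed in [6].

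By (2.4), the form $\langle\xi,\beta(x,y)\rangle$ has $|\xi|$ times an orthogonal matrix as its matrix. By Plancherel's theorem, the operator with kernel $e^{\pm2\pi\mathrm i\langle\xi,\beta(x,y)\rangle}$ has norm $|\xi|^{-D/2}$ on $L^2(\mathbb F^m)$. Between the $L^2$ spaces of two fixed bounded sets its norm is therefore
$$O\big((1+|\xi|)^{-D/2}\big).\tag{4.2}$$

**Lemma 4.2.** *Let $\psi(u,v)=\sum_ja_j(u)b_j(v)$ with $a_j,b_j\in L^2(\Omega)$ and $\Gamma:=\sum_j\|a_j\|_2\|b_j\|_2<\infty$. Put $g(t)=\int\psi\,d\sigma_t$.*

(i) *One has $|g(t)-g(0)|\lesssim\Gamma|t|^{1/2}$.*

(ii) *If $g$ vanishes near 0, then $|g(t)|\lesssim\Gamma|t|^{D/2}$.*

*Proof.* The function $g$ is continuous, because translations are continuous in $L^2$. With hats denoting Fourier transforms in $t$, $p$ and $q$, we have
$$\hat g(\xi)=\sum_j\iint e^{-2\pi\mathrm i\langle\xi,\beta(x,y)\rangle}\hat a_j(x,\xi)\hat b_j(y,\xi)\,dx\,dy.$$
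By (4.2), the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\int(1+|\xi|)^{D/2}|\hat g(\xi)|\,d\xi\lesssim\Gamma.$$
Fourier inversion and $|e^{\mathrm i\theta}-1|\lesssim|\theta|^{1/2}$ give (i). The Taylor remainder of $e^{\mathrm i\theta}$ after degree $\lceil D/2\rceil-1$ is $O(|\theta|^{D/2})$ for all real $\theta$. This gives (ii), since the corresponding Taylor polynomial of $g$ is zero. □

### 4.3. Cones of smaller rank.

In this case a block that is small for $z=0$ remains very small on most of each nearby level set.

**Lemma 4.3.** *Let $\mathcal L$ be irreducible with $r(\mathcal L)\le m+1$. Let $A,B:\Omega\to\mathcal L$ be semialgebraic with traces at most 1. If $\alpha>0$ and $\langle A(u),B(v)\rangle\le\alpha$ whenever $z(u,v)=0$, then*
$$\sigma_t\{\langle A,B\rangle>\alpha^c\}\lesssim(|t|+\alpha)^c.$$

*Proof.* We may assume that $\alpha$ and $|t|$ are small. Take spectral decompositions of $A$ and $B$ and delete the eigenvalues below $\alpha^{1/4}$. This changes $\langle A,B\rangle$ by $O(\alpha^{1/4})$. The remaining idempotents of $A$ and $B$ have inner products at most $\alpha^{1/2}$ when $z=0$. At the cost of decreasing $c$, we may thus assume that $A$ and $B$ are primitive idempotents on sets $U$ and $V$, respectively, and zero elsewhere.

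Suppose first that $r(\mathcal L)=2$; this also covers the half-line, which is a face of such a cone. Primitive idempotents in rank 2 satisfy $2\langle a,b\rangle=\|a-(e-b)\|_F^2$. The Gaussian kernel is positive definite, so $\exp(-\langle a,b\rangle/\sqrt\alpha)$ is the inner product of two unit vectors in $\ell^2$, one depending on $a$ and one on $b$. Lemma 4.2(i) therefore applies with $\Gamma\lesssim1$ and gives
$$\int_{U\times V}\big(1-e^{-\langle A,B\rangle/\sqrt\alpha}\big)\,d\sigma_t\lesssim\sqrt\alpha+|t|^{1/2}.$$
Markov's inequality proves the claim in this case, which includes $m=1$.

We proceed by induction on $m$, for all $R$. Let $r(\mathcal L)\ge3$, so that $m\ge2$, and let $0<\gamma<1$. For $v=(y,q)$ and $x^0\in Q^m$, put
$$u^0=(x^0,p^0),\qquad p^0=-q-\beta(x^0,y),$$
so that $z(u^0,v)=0$. Let $V_0$ be the set of $v\in V$ for which $\{x^0:u^0\in U\}$ has measure less than $\gamma$. Then $\sigma_0(U\times V_0)\lesssim\gamma$, and Lemma 4.2(i) gives
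$$\sigma_t(U\times V_0)\lesssim\gamma+|t|^{1/2}.\tag{4.3}$$

For $v\in V\setminus V_0$ and any $x$, the points $x^0$ with $u^0\in U$ and $|x_m-x_m^0|\ge\gamma/4$ have measure at least $\gamma/2$. We insert the integral over these $x^0$, at the cost of a factor $2/\gamma$, and replace the variable $q$ by $p^0$. Now fix $u^0$ and $x_m$. Let $x',y'$ be the first $m-1$ coordinates of $x,y$, and replace $y_m$ by
$$q':=q+x_my_m=-p^0-\sum_{j<m}x_j^0y_j+(x_m-x_m^0)y_m.$$
Then $q'$ is bounded, $dy_m\le(4/\gamma)^d\,dq'$, and $z=p+q'+\sum_{j<m}x_jy_j$. Moreover, $u$ is a function of $(x',p)$ and $v$ is a function of $(y',q')$.

Let $\Pi=P(e-A(u^0))$. It projects $\mathcal L$ onto an irreducible cone of rank $r(\mathcal L)-1$. Since $B=B(v)$ is idempotent,
$$\tfrac12\|B-\Pi B\|_F^2\le\langle A(u^0)\circ B,B\rangle=\langle A(u^0),B\rangle\le\alpha.$$
Thus $\langle\Pi A,\Pi B\rangle$ differs from $\langle A,B\rangle$ by at most $\sqrt{2\alpha}$. The induction hypothesis applies to $\Pi A$ and $\Pi B$, with $3\sqrt\alpha$ in place of $\alpha$. Integrating over $u^0$ and $x_m$ and adding (4.3), we find $c'>0$ such that
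$$\sigma_t\{\langle A,B\rangle>\alpha^{c'}\}\lesssim\gamma+|t|^{1/2}+\gamma^{-d-1}(|t|+\alpha)^{c'}.$$
The choice $\gamma=(|t|+\alpha)^{c'/(d+2)}$ completes the proof. □

*Proof of Proposition 4.1 when $r(\mathcal L)<r(\mathcal K)$.* Apply Lemma 4.3 with $\alpha=\delta^\nu$ and $\nu=\max\{4,3/c\}$. For $|t|\le\delta$ we obtain $\Phi\le\delta^3$ outside a set of $\sigma_t$-measure $O(\delta^c)$. □

### 4.4. Cones with smaller $D$.

Here we cover the set where a block is large by product sets and use the full strength of the smoothing estimate.

*Proof of Proposition 4.1 when $D(\mathcal L)<D$.* Take $\nu=4$ and $k=D(\mathcal L)+2$, so that $2\le k\le D+1$. By Theorem 3.2, $\mathcal L$ is representable over $\mathcal H^k_+(\mathbb R)$. Apply Lemmas 2.4 and 2.5 to the elements of $\mathcal L$ of trace at most 1, and then (2.2). This writes $\Phi$ as a sum of $O(1)$ functions $f^2$, where
$$f=a(u)^Tb(v),\qquad a,b\in\mathbb R^k,\qquad|a|,|b|\lesssim1.$$
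We treat one of them. Multiplying $a(u)$ by a factor in $[1,2)$, we may assume that $\|a(u)\|_\infty$ is zero or an integer power of 2. We still have $|f|\le2(|z|+\delta^2)$.

Put $\rho=\delta^{1+1/(2D)}$. Where $\|a\|_\infty<\rho$ we have $|f|\lesssim\rho$. The other values of $a$ lie on $O(\log(1/\rho))$ facets of cubes centered at 0, and we assign each value to one facet. Each facet is a $(k-1)$-dimensional cube of bounded size. We subdivide it dyadically down to generation $\lceil\log_2(1/\rho)\rceil$.

For each $v$, select the maximal dyadic cubes on which $|\omega^Tb(v)|>\rho$ holds at every point $\omega$. For a suitable constant $C$, they cover all points of the facet with $|\omega^Tb(v)|\ge C\rho$. The parent of a selected cube, if there is one, meets one of the two hyperplanes $\omega^Tb(v)=\pm\rho$ of the facet. Hence only $O(2^{j(k-2)})$ cubes of generation $j$ are selected.

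For a dyadic cube $G$, let $U_G$ be the set of $u$ for which $a(u)$ is assigned to its facet and lies in $G$. Let $V_G$ be the set of $v$ that select $G$. For one facet and one generation $j$, the Cauchy–Schwarz inequality gives
$$\sum_G|U_G|^{1/2}|V_G|^{1/2}\le\Big(\sum_G|U_G|\Big)^{1/2}\Big(\sum_G|V_G|\Big)^{1/2}\lesssim2^{j(k-2)/2}.$$
So $\psi=\sum_G1_{U_G}(u)1_{V_G}(v)$, summed over all facets and generations, has $\Gamma\lesssim\rho^{-(D-1)/2}\log^2(1/\rho)$.

The function $\psi$ is nonnegative, and it is at least 1 where $|f|\ge C\rho$. It vanishes where $|f|\le\rho$, and hence where $|z|\le\rho/4$. For $|t|\le\delta$, Lemma 4.2(ii) yields
$$\sigma_t\{|f|\ge C\rho\}\lesssim\delta^{D/2}\rho^{-(D-1)/2}\log^2(1/\rho)=\delta^{1/4+1/(4D)}\log^2(1/\rho)\lesssim\delta^{1/4}.$$
Therefore $\int f^2\,d\sigma_t\lesssim\rho^2+\delta^{2+1/4}$, which proves (4.1). □

### 4.5. The exceptional pairs.

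Now $\mathbb F=\mathbb O$, $m=1$ and $D=8$. Neither invariant gives an obstruction. However, the Radon transform now gains enough derivatives to let us replace one factor locally by an affine map, after which Lemma 2.8(iii) applies.

We use two facts about polynomials of bounded degree in a bounded number of variables on the unit cube. All norms on them are equivalent. Also, by the Remez inequality [5], the set where a polynomial is smaller in modulus than $\mu$ times its maximum modulus has measure $O(\mu^c)$.

For a real-linear map $\varphi:\mathbb O^2\to\mathbb H$ and $x\in\mathbb O$, we write $\varphi|_x(\eta):=\varphi(\eta,-x\eta)$.

**Lemma 4.4.** *Let $\mathcal V$ be a left $\mathbb H$-space of such maps, of dimension at most 4, and let $0<\mu<1$. For all $x\in Q$ outside a set of measure $O(\mu^c)$,*
$$\|\varphi|_x\|\ge\mu\|\varphi\|\quad\text{for all }\varphi\in\mathcal V.$$
*The constants do not depend on $\mathcal V$.*

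*Proof.* We may assume that $\dim\mathcal V=4$. We first show that $\varphi\mapsto\varphi|_x$ is injective on $\mathcal V$ for some $x$. If not, then on an open set where this map has constant rank there is a smooth family of nonzero $\varphi^x\in\mathcal V$ with $\varphi^x(\eta,-x\eta)=0$. Thus $\varphi^x(\eta,\tau)=\Lambda_x(\tau+x\eta)$, where $\Lambda_x:=\varphi^x(0,\cdot)\ne0$. Differentiating $\varphi^x(\eta,-x\eta)=0$ with respect to $x$ in the direction $\xi$ gives
$$(\partial_\xi\varphi^x)|_x(\eta)=\Lambda_x(\xi\eta).$$
So all rows of $\Lambda_x\beta$ lie in the image of $\mathcal V$, which has dimension at most 3. This contradicts Lemma 2.8(iii).

The Gram determinant of $\varphi\mapsto\varphi|_x$, in a real orthonormal basis of $\mathcal V$, is therefore a nonzero polynomial in $x$ of bounded degree. It depends continuously on $\mathcal V$, which ranges over a compact set. Hence its maximum on $Q$ is bounded below uniformly. The singular values of the map are bounded above on $Q$, so the Remez inequality gives the lemma. □

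*Proof of Proposition 4.1 for the exceptional pairs.* It suffices to take $\mathcal L=\mathcal H^5_+(\mathbb H)$. By (2.2) we may consider a single function $|f|^2$, where
$$f=a(u)^*b(v),\qquad a,b\in\mathbb H^5,\qquad|a|,|b|\le1,\qquad|f|^2\le|z|^2+\varepsilon.$$
Take $\nu=4$ and define $s$ and $h$ by $\delta=s^{25}$ and $h=s^{24}$. Thus $\delta=sh$ and $\varepsilon\le s^{100}$.

*Step 1: an averaged matrix.* For $v=(y,q)\in\mathbb O^2$ put
$$M(v):=\int_Q(aa^*)(x,-q-xy)\,dx\succeq0.$$
The bound on $f$ implies
$$b(v)^*M(v')b(v)\lesssim|v-v'|^2+\varepsilon.\tag{4.4}$$
The Fourier transform of $M$ in $q$ is $\int_Qe^{2\pi\mathrm i\langle\xi,xy\rangle}\widehat{aa^*}(x,-\xi)\,dx$, taken in each real coordinate. Each derivative in $y$ or $q$ multiplies the integrand by a factor $O(|\xi|)$ that does not depend on $y$. By (4.2) with $D=8$, the weak derivative $\nabla^3M$ has $L^2$ norm $O(1)$ on any fixed bounded set.

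Cover $\Omega$ by a grid of cubes $G$ of side $h$, and let $G'$ be the concentric cube of side $3h$. Discard the cubes with $\operatorname{avg}_{G'}\|\nabla^3M\|^2>1/h$. Their total volume is $O(h)$. For each remaining cube, three applications of the Poincaré inequality give a Hermitian matrix polynomial $T$ of degree at most 2 with $\operatorname{avg}_{G'}\|M-T\|^2\lesssim h^5$. Define
$$S:=h^2I+\operatorname{avg}_{G'}M,\qquad M_1:=S^{-1/2}MS^{-1/2},\qquad T_1:=S^{-1/2}TS^{-1/2}.$$
The error $E:=\|M_1-T_1\|$ satisfies $\operatorname{avg}_{G'}E\lesssim h^{1/2}=s^{12}$. Since $M_1\succeq0$ and $\operatorname{avg}_{G'}M_1\preceq I$, equivalence of norms gives $\|T_1\|\lesssim1$ on $G'$.

*Step 2: an approximate projection onto the kernel.* Put $W:=s^8(T_1^2+s^8I)^{-1}$. By the spectral theorem, for every vector $\zeta$,
$$\|W\|\le1,\qquad\|T_1W\|\le s^4,\qquad|\zeta-W\zeta|\le s^{-4}|T_1\zeta|.\tag{4.5}$$
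Let $\chi>0$ be the determinant of $T_1^2+s^8I$ as a real-linear map, divided by its maximum on $G'$. Then $\chi$ and $\chi W$ are polynomials of bounded degree, bounded by 1 on $G'$. Their derivatives of order $j$ are therefore $O(h^{-j})$ there.

Call $v\in G$ *good* if
$$\chi(v)\ge s^{1/4},\qquad E(v)\le s^6,\qquad\operatorname*{avg}_{|\Delta|\le4\delta}E(v+\Delta)\le s^6.$$
By the Remez inequality and Markov's inequality, all but a fraction $O(s^c)$ of $G$ is good. Within distance $4\delta$ of a good point we have $\chi\ge s^{1/4}/2$. Differentiating the product $\chi W$ then shows that, at such points,
$$\|\nabla W\|\lesssim h^{-1}s^{-1/4},\qquad\|\nabla^2W\|\lesssim h^{-2}s^{-1/2}.\tag{4.6}$$

*Step 3: an affine substitute for $b$.* Fix a good $v\in\Omega$ with $b:=b(v)\ne0$, and put $b_1:=h^{-1}S^{1/2}b$. By (4.4),
$$|b_1|\lesssim1,\qquad b_1^*M_1(v)b_1\lesssim\varepsilon/h^2\le s^{52}.$$
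Since $M_1(v)$ is bounded and positive semidefinite, and $E(v)\le s^6$, we get $|T_1(v)b_1|\lesssim s^6$. So $W(v)b_1=b_1+O(s^2)$ by (4.5).

Let $w_1(\Delta):=(\partial_\Delta W)(v)b_1$, which is real-linear in $\Delta$. For $|\Delta|\le4\delta$, (4.6) gives
$$|w_1(\Delta)|\lesssim s^{3/4}|b_1|,\qquad b_1+w_1(\Delta)=W(v+\Delta)b_1+O(s^{3/2}).$$
By (4.5) and $\|T_1\|\lesssim1$, the quadratic form of $T_1(v+\Delta)$ at $b_1+w_1(\Delta)$ is $O(s^3)$. Replacing $T_1$ by $M_1$ changes its mean over $\Delta$ by $O(s^6)$. For $\tilde b(\Delta):=b+hS^{-1/2}w_1(\Delta)$ we conclude that
$$\operatorname*{avg}_{|\Delta|\le4\delta}\ \tilde b(\Delta)^*M(v+\Delta)\tilde b(\Delta)\lesssim h^2s^3=s\delta^2.\tag{4.7}$$
Splitting $w_1$ into its components along $b_1$ and orthogonal to $b_1$, we may write
$$\tilde b(\Delta)=b+b\,\gamma(\Delta)+w(\Delta).$$
Here $\gamma(\Delta)\in\mathbb H$ is $O(s^{3/4})$, and $w$ is real-linear with values in a right $\mathbb H$-subspace of dimension 4.

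*Step 4: conclusion.* Insert the definition of $M$ in (4.7). For each $x$ substitute $\Delta=(\eta,-t-x\eta)$, and keep only $|\eta|,|t|\le\delta$. This is allowed because $|x|\le\sqrt2$ on $Q$. The argument of $a$ becomes $u=(x,t-q-xy)$, which does not depend on $\eta$ and satisfies $z(u,v)=t$.

The maps $\varphi_u:=a(u)^*w$ all lie in one left $\mathbb H$-space of dimension at most 4. Since $|f(u,v)\gamma|^2\lesssim s^{3/2}\delta^2$, we obtain
$$\operatorname*{avg}_{x,t,\eta}\big|f(u,v)-\varphi_u(0,t)+\varphi_u|_x(\eta)\big|^2\lesssim s\delta^2.$$
The last term is odd in $\eta$, and the others do not depend on $\eta$. Hence
$$\operatorname*{avg}_{x,t}|f(u,v)-\varphi_u(0,t)|^2\lesssim s\delta^2,\qquad\operatorname*{avg}_{x,t}\big\|\varphi_u|_x\big\|^2\lesssim s.$$

Apply Lemma 4.4 with $\mu=s^{1/4}$. Outside a set of $x$ of measure $O(s^c)$, we have $|\varphi_u(0,t)|\le\delta s^{-1/4}\|\varphi_u|_x\|$. These $x$ contribute $O(s^{1/2}\delta^2)$ to $\operatorname{avg}_{x,t}|f(u,v)|^2$, and the other $x$ contribute $O(s^c\delta^2)$. We now integrate over the good $v$. The remaining $v$ have measure $O(s^c)$, so (4.1) follows. □

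### 4.6. The number of constraints.

Proposition 4.1 is now established in all cases, and it remains to add up the blocks.

**Theorem 4.5.** *Let $\mathcal K$ and $\mathcal L$ be fixed nonzero symmetric cones, not necessarily irreducible.*

(i) *If every irreducible factor of $\mathcal K$ is dominated by an irreducible factor of $\mathcal L$, then $\mathcal K$ is representable over $\mathcal L$. In particular, $N(\mathcal K,\mathcal L;\varepsilon)$ is bounded.*

(ii) *If $\mathcal L$ is polyhedral and the largest rank of an irreducible factor of $\mathcal K$ is 2, then $N(\mathcal K,\mathcal L;\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

(iii) *In every other case there are $c_1,c_2>0$, depending on $\mathcal K$ and $\mathcal L$, such that for all sufficiently small $\varepsilon>0$,*
$$\varepsilon^{-c_1}\le N(\mathcal K,\mathcal L;\varepsilon)\le\varepsilon^{-c_2}.$$

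*Thus $\mathcal K$ is representable over $\mathcal L$ only in case* (i).

*Proof.* Every point of an $\varepsilon$-approximation has nonnegative trace. Hence a product of $\varepsilon$-approximations of the factors of $\mathcal K$ is an $\varepsilon$-approximation of $\mathcal K$. Conversely, intersecting an $\varepsilon$-approximation of $\mathcal K$ with the span of a factor gives one of that factor.

Part (i) follows from Theorem 3.2. Part (ii) follows from the theorem of Ben-Tal and Nemirovski [2] that a second-order cone of fixed dimension at least 3 needs $\Theta(\log(1/\varepsilon))$ linear inequalities for accuracy $\varepsilon$.

For the upper bound in (iii), choose an $(\varepsilon/2)$-net $Y_1,\dots,Y_N$ of the primitive idempotents, with $N\le\varepsilon^{-c_2}$. The inequalities $\langle x,Y_j\rangle\ge0$ hold on $\mathcal K$ and imply $\lambda_{\min}(x)\ge-\frac\varepsilon2\|x\|_F$. For small $\varepsilon$ this gives $\|x\|_F\le2\operatorname{tr}(x)$, and so $x+\varepsilon\operatorname{tr}(x)e\in\mathcal K$.

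For the lower bound, note that in case (iii) some factor of $\mathcal K$ of rank at least 3 is dominated by no factor of $\mathcal L$. We may replace $\mathcal K$ by this factor. Choose $R$ so large that $\sigma_t(\Omega^2)\gtrsim1$ for $|t|\le1$.

Given an $\varepsilon$-approximation of size $N$, apply Lemma 2.4 to the points $X(u)$ and $Y(v)+\varepsilon\operatorname{tr}(Y(v))e$ with $u,v\in\Omega$. By Lemma 2.7 their inner product lies between $|z|^2$ and $|z|^2+O(\varepsilon)$. Rescale by Lemma 2.5, split along the irreducible factors of $\mathcal L$, and divide by a constant. We obtain $O(N)$ $\varepsilon$-blocks $\Phi_i$ with $|z|^2\lesssim\sum_i\Phi_i$.

Let $\nu$ be the largest of the exponents in Proposition 4.1 for the factors of $\mathcal L$, and put $\delta=\varepsilon^{1/\nu}$. Then
$$\delta^2\lesssim\operatorname*{avg}_{|t|\le\delta}\int|z|^2\,d\sigma_t\lesssim N\delta^{2+c}.$$
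Hence $N\gtrsim\varepsilon^{-c/\nu}$, which completes the proof. □

## 5. Concluding remarks.

The rank is the only invariant of the cone in the iteration bound of [11], but it does not determine what the cone can express. The four irreducible cones of rank 3 need real blocks of orders 3, 4, 6 and 10, and homogeneous cones of rank 3 can need arbitrarily large ones. In case (iii) of Theorem 4.5, every approximate reformulation of the cone has size and rank at least a power of $1/\varepsilon$. Such a reformulation cannot preserve a running time that is polynomial in $\log(1/\varepsilon)$.

We have not tried to optimize the exponents in Theorem 4.5(iii); their values for the two exceptional pairs would be of particular interest. Theorem 3.4 concerns exact representations only, and one may ask for its approximate counterpart. It also leaves open which homogeneous cones are representable over the octonionic cone.
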